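# Block Steepest Descent Can Miss the Smallest Eigenvalues of $Ax=\lambda Bx$ from an Open Set of Starts

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Block steepest descent replaces $p$ approximate eigenvectors by the $p$ lowest Ritz vectors in the span of these vectors and their gradients. It is shown that, in exact arithmetic, a generic start does not ensure convergence even to the smallest eigenvalue. For every $p\ge2$, $m\ge1$, and order $n\ge4p+2m-2$, there are an open set of definite pencils, with $B$ as close to $I$ as desired, and an open set of starts from which the method converges linearly but misses all of the $m$ smallest eigenvalues. The same failure occurs for the standard problem with preconditioners arbitrarily close to $A^{-1}$. For other pencils, of larger order and with ill-conditioned $B$, it occurs with probability arbitrarily close to one from a Gaussian start. An explicit example of order seven is given.

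## I. INTRODUCTION

We study the global behavior of a gradient method for computing the smallest eigenvalues of

$$Ax=\lambda Bx, \tag{1}$$

with $A$ and $B$ real symmetric and $B$ positive definite. When the matrices are too large to factor, a standard approach is to minimize the Rayleigh quotient over $p$ vectors at once. Longsine and McCormick [1] gave two gradient methods of this kind. In SIRQIT-G each vector has its own line search. In SIRQIT-G2, (1) is projected onto the span of all the vectors and all their gradients. The second method is now called block steepest descent. Its preconditioned form becomes LOBPCG [2] when the previous iterates are added to the search space.

Every span of $p$ eigenvectors is stationary for these methods, so one must ask whether an unwanted span can attract the iterates. For SIRQIT-G with $B=I$, Theorem 1 of [1] says that a simple smallest eigenvalue is found unless the start is orthogonal to its eigenvector. Global convergence for general $B$, and for the remaining eigenvalues, is left open there. SIRQIT-G2 is judged likely to be the most robust of the gradient versions.

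Later work has produced sharp estimates for preconditioned steepest descent [3] and its block form [4] (see also [5]). They tell how quickly a Ritz value approaches the nearest eigenvalue below it, but not whether it will pass that eigenvalue. An enlarged region of convergence is known for a single-vector iteration [6]. Convergence from almost every start is known for other methods, such as gradient descent on the Grassmann manifold with $B=I$ [7] and a scheme with diminishing steps for general $B$ [8]. The general theorems on avoidance of saddle points [9, 10] suggest that block steepest descent should also succeed from almost every start. They do not apply, however, because they need an iteration map that is smooth at the saddle.

We show that this expectation is false for every block size $p\ge2$. For suitable pencils, an unwanted span of eigenvectors attracts an open set of starts, and any prescribed number of eigenvalues lie below it. This can happen with $B$ arbitrarily close to $I$, and it survives all sufficiently small symmetric perturbations of $A$ and $B$. Thus simple eigenvalues, extra vectors, an accurate preconditioner, and a random start do not together guarantee success.

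The method is described in Sec. II. Section III gives a criterion for a span of eigenvectors to attract an open set, and Sec. IV constructs pencils that meet it. Random starts and preconditioning are treated in Sec. V, and a small example is given in Sec. VI. Arithmetic is exact throughout.

## II. THE SIMULTANEOUS GRADIENT METHOD

The following notation is used:

$n$: the order of $A$ and $B$;

$p$: the block size;

$\lambda_1\le\dots\le\lambda_n$: the eigenvalues of (1);

$T$: a symmetric positive definite preconditioner;

$e_j$: the $j$th coordinate vector;

$\angle(x,y)$: the Euclidean angle between the lines spanned by $x$ and $y$.

One step takes a $p$-dimensional subspace $\mathcal X$ to a subspace $\mathcal X^+$ as follows:

(i) Compute the Ritz values $\theta_1\le\dots\le\theta_p$ and Ritz vectors $y_1,\dots,y_p$ of (1) in $\mathcal X$.

(ii) Form $\mathcal V=\mathcal X+\operatorname{span}\{T(A-\theta_jB)y_j:1\le j\le p\}$.

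(iii) Let $\mathcal X^+$ be spanned by the Ritz vectors for the $p$ smallest Ritz values in $\mathcal V$.

SIRQIT-G2 is the case $T=I$. In terms of any basis matrix $X$ of $\mathcal X$,

$$\mathcal V=\operatorname{span}\big(X,\;T(AX-BX\Theta)\big),\qquad \Theta=(X^TBX)^{-1}X^TAX. \tag{2}$$

A step is *regular* if $\dim\mathcal V=2p$ and the $p$th and $(p+1)$st Ritz values in $\mathcal V$ are different. We say that the iteration *misses* $\lambda_1,\dots,\lambda_m$ if all its steps are regular and the iterates $\mathcal X^{(i)}$ converge to a span of eigenvectors whose eigenvalues all exceed $\lambda_m$. Ties and loss of rank therefore play no part in our results.

REMARK 1. The iteration is invariant under the change of coordinates

$$(A,B,T,X)\mapsto(P^TAP,\;P^TBP,\;P^{-1}TP^{-T},\;P^{-1}X).$$

The iterates are also unchanged if $(A,B)$ is replaced by $(A-\tau B,B)$, or by $(B,\tau B-A)$ with $\tau>\lambda_n$. Both replacements preserve the Ritz vectors, their order, and the directions of their residuals.

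## III. CONVERGENCE RESULTS

In this section we assume that

$$A=\begin{pmatrix}D&0\\0&A_2\end{pmatrix},\qquad B=\begin{pmatrix}I&0\\0&B_2\end{pmatrix},\qquad T=\begin{pmatrix}T_{11}&T_{21}^T\\T_{21}&I\end{pmatrix}, \tag{3}$$

where $D=\operatorname{diag}(\mu_1,\dots,\mu_p)$ and $\mu_1<\dots<\mu_p$. The $\mu_j$ need not be the smallest eigenvalues, so the matrices

$$M_j=A_2-\mu_jB_2$$

may be indefinite. We write $\mathcal X(E)$ for the column span of $\binom IE$ and study convergence to $\mathcal X(0)$. Lemma 1 compares the method with a simpler iteration on residuals, and Lemma 2 shows that certain cycles of this iteration trap nearby orbits. Together they give Theorem 1.

If a symmetric matrix $M$ is positive definite on a subspace $\mathcal S$ with basis matrix $G$, let

$$Q(M,\mathcal S)=I-MG(G^TMG)^{-1}G^T.$$

This is the projector onto $\mathcal S^\perp$ along $M\mathcal S$. The *reduced step* acts on $p$ independent vectors in $\mathbb R^{n-p}$ by

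$$r_j^+=Q(M_j,\mathcal R)\,r_j,\qquad \mathcal R=\operatorname{span}(r_1,\dots,r_p). \tag{4}$$

The cycles we need are block analogues of the alternating directions studied by Akaike [11] and Forsythe [12]. A *zigzag* consists of a symmetric orthogonal matrix $J$ that commutes with every $M_j$ and independent unit vectors $g_1,\dots,g_p$, with span $\mathcal G$, such that:

(a) $J\mathcal G\perp\mathcal G$, and every $M_j$ is positive definite on $\mathcal G$;

(b) $M_jg_j=\alpha_j(g_j-\gamma_jJg_j)$, where $\alpha_j>0$ and $0<\gamma_j<1$.

The reduced step then takes the vectors $g_j$ to $\gamma_jJg_j$, and these to $\gamma_j^2g_j$. Define

$$L_j=\gamma_j^{-1}J\,Q(M_j,\mathcal G)\,(I-\alpha_j^{-1}M_j). \tag{5}$$

Note that $L_jg_j=g_j$ and that the range of $L_j$ is orthogonal to $J\mathcal G$. The zigzag is *stable* if, for every $j$, the eigenvalue $1$ of $L_j$ is algebraically simple and the other eigenvalues have modulus less than one.

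Stability implies that $M_j$ is nonsingular. Otherwise $M_j$ would have a null vector $w$ with $Jw=\pm w$, and then $w^TL_j=\pm\gamma_j^{-1}w^T$.

Fix a pencil with a stable zigzag. In the rest of this section, the constants implied by $O(\cdot)$ are uniform over nearby pencils of the form (3) and do not depend on $T$.

For small $E$, the projected pencil on $\mathcal X(E)$ is $(D+E^TA_2E,\ I+E^TB_2E)$. Write the Ritz vectors as $y_j=\binom{c_j}{Ec_j}$, with $e_j^Tc_j=1$. Then $\theta_j=\mu_j+O(\|E\|^2)$ and $c_j=e_j+O(\|E\|^2)$. The lower block of the $j$th residual is

$$r_j(E)=(A_2-\theta_jB_2)Ec_j=M_jEe_j+O(\|E\|^3). \tag{6}$$

In particular, $\|E\|$ and $\max_j\|r_j(E)\|$ are bounded by constant multiples of each other. Put

$$\omega(E)=(1+\|T_{21}\|)\|E\|+\|T_{11}\|\,\|E\|^2 .$$

LEMMA 1. *Suppose that $\omega(E)$ is sufficiently small, and that the vectors $r_j=r_j(E)$ are nonzero with directions sufficiently close to $g_1,\dots,g_p$, or to $Jg_1,\dots,Jg_p$. Then the step from $\mathcal X(E)$ is regular and gives $\mathcal X(E^+)$, where $\|E^+\|=O(\|E\|)$ and*

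$$\big\|r_j(E^+)-Q(M_j,\mathcal R)r_j\big\|=O(\omega(E))\,\|r_j\|,\qquad 1\le j\le p.$$

*Proof.* The Galerkin condition on $\mathcal X(E)$ is

$$(D-\theta_jI)c_j=-E^Tr_j. \tag{7}$$

Hence the full residual is $(-E\;\;I)^Tr_j$. Since $\mathcal X(E)$ is the kernel of $(-E\;\;I)$, it follows that

$$\mathcal V=\left\{\binom{c}{Ec+w}:c\in\mathbb R^p,\ w\in\mathcal S\right\},$$

where

$$\mathcal S=(I-T_{21}E^T-ET_{21}^T+ET_{11}E^T)\,\mathcal R .$$

The subspace $\mathcal S$ has dimension $p$ and is within $O(\omega(E))$ of $\mathcal R$.

In the coordinates $(c,w)$, the projected pencil on $\mathcal V$ is within $O(\|E\|)$ of the direct sum of $(D,I)$ and the projection of $(A_2,B_2)$ onto $\mathcal S$. By (a), the eigenvalues of the second summand exceed $\mu_p$ by a fixed amount. The step is therefore regular. Its Ritz pairs satisfy

$$\theta_j^+=\mu_j+O(\|E\|),\qquad c_j^+=e_j+O(\|E\|),\qquad w_j=O(\|E\|),$$

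where again $e_j^Tc_j^+=1$. This gives the bound on $E^+$.

Let $M_j^+=A_2-\theta_j^+B_2$ and $r_j^+=r_j(E^+)=M_j^+(Ec_j^++w_j)$. The Galerkin conditions on $\mathcal V$ are

$$r_j^+\perp\mathcal S,\qquad (D-\theta_j^+I)c_j^+=-E^Tr_j^+. \tag{8}$$

The first gives $r_j^+=Q(M_j^+,\mathcal S)M_j^+Ec_j^+$. Because the $\mu_j$ are distinct, (7) and the second condition give

$$\|c_j^+-c_j\|=O(\|E\|)\,(\|r_j\|+\|r_j^+\|),$$

an estimate of the type found in [1, Lemma 5]. Also $M_j^+Ec_j=r_j+O(\|E\|)\|r_j\|$, since $M_j$ is nonsingular. Consequently,

$$r_j^+=Q(M_j,\mathcal R)r_j+O(\omega(E))\|r_j\|+O(\|E\|^2)\|r_j^+\|.$$

It follows that $\|r_j^+\|=O(\|r_j\|)$, so the last term can be absorbed in the preceding one. ■

LEMMA 2. *There is a constant $C$ such that the following holds for all sufficiently small $\nu>0$ and all $k$. Let $\tilde M_j$ be symmetric with $\|\tilde M_j-M_j\|\le\nu$. Suppose that $r_j^{(0)}\neq0$, that $\angle(r_j^{(0)},g_j)\le\nu$, and that*

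$$\big\|r_j^{(i+1)}-Q(\tilde M_j,\mathcal R^{(i)})r_j^{(i)}\big\|\le\nu_i\|r_j^{(i)}\|\quad(0\le i<k),\qquad \sum_{i<k}\nu_i\le\nu .$$

*Then, for $1\le i\le k$,*

$$\angle(r_j^{(i)},J^ig_j)\le C\nu,\qquad \left|\frac{\|r_j^{(i)}\|}{\|r_j^{(i-1)}\|}-\gamma_j\right|\le C\nu .$$

*Proof.* The reduced step is homogeneous in each $r_j$, so it acts on directions. Near the zigzag, normalize $r_j=g_j+\xi_j$ with $\xi_j\perp g_j$, and use $\xi=(\xi_1,\dots,\xi_p)$ as coordinates. Two reduced steps with the matrices $\tilde M_j$ define a map $\Phi(\xi)$ that is smooth in $\xi$ and in the $\tilde M_j$. Let $\Phi_0$ be this map for $\tilde M_j=M_j$. Then $\Phi_0(0)=0$.

We first differentiate $\Phi_0$ on the subspace

$$\mathcal T=\{\xi:\xi_j\perp J\mathcal G\text{ for all }j\}.$$

With $R=(r_1,\dots,r_p)$, write (4) as

$$r_j^+=r_j-M_jRv_j,\qquad R^Tr_j^+=0 .$$

At the zigzag, $v_j=e_j/\alpha_j$ and $r_j^+=\gamma_jJg_j$. Differentiation in a direction $\xi\in\mathcal T$ gives

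$$\dot r_j^+=(I-\alpha_j^{-1}M_j)\xi_j-M_jR\dot v_j,\qquad R^T\dot r_j^+=-\xi^Tr_j^+=0 .$$

Thus $\dot r_j^+=\gamma_jJL_j\xi_j$. One step, followed by $J$ and normalization, therefore has the derivative

$$\xi_j\mapsto(I-g_jg_j^T)L_j\xi_j$$

on $\mathcal T$. This maps $\mathcal T$ into itself, and by stability its spectral radius is less than one. Since $J$ commutes with the reduced step, the restriction of $\Phi_0'(0)$ to $\mathcal T$ is its square. Choose a norm $|\cdot|$ on $\mathcal T$ in which this restriction has norm $q_0<1$, and extend the norm to the whole coordinate space.

Next we show that the displacement $\Delta=\Phi(\xi)-\xi$ is always nearly in $\mathcal T$. Let $\mathcal R^+$ be the span of the vectors after the first of the two steps. Consecutive spans in (4) are orthogonal, so both $g_j+\xi_j$ and $g_j+\Phi(\xi)_j$ are orthogonal to $\mathcal R^+$. Hence $\Delta_j\perp\mathcal R^+$. But $\mathcal R^+$ is within $O(|\xi|+\nu)$ of $J\mathcal G$, so $\Delta$ is within $O(|\xi|+\nu)|\Delta|$ of $\mathcal T$.

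Fix $q_1\in(q_0,1)$. Integrating $\Phi'$ along the segment from $\xi$ to $\Phi(\xi)$ now yields

$$|\Phi(\Phi(\xi))-\Phi(\xi)|\le q_1|\Phi(\xi)-\xi| \tag{9}$$

for $\xi$ in a fixed neighborhood of zero and $\nu$ small.

Let $\xi^{(l)}$ be the coordinates of the vectors $r_j^{(2l)}$, and put $d_l=|\Phi(\xi^{(l)})-\xi^{(l)}|$. As long as these points stay in that neighborhood,

$$\xi^{(l+1)}=\Phi(\xi^{(l)})+O(\nu_{2l}+\nu_{2l+1}),\qquad d_{l+1}\le q_1d_l+O(\nu_{2l}+\nu_{2l+1}).$$

Both $|\xi^{(0)}|$ and $d_0$ are $O(\nu)$. Summation gives $\sum_l|\xi^{(l+1)}-\xi^{(l)}|=O(\nu)$, uniformly in the number of terms. By induction, the points never leave the neighborhood and $\xi^{(l)}=O(\nu)$. The assertions about odd $i$ and about the ratios follow from the smoothness of a single step. ■

THEOREM 1. *Suppose that a pencil of the form (3) has a stable zigzag, and let $\max_j\gamma_j<q<1$. There are $\nu>0$ and $C$ with the following property. For every pencil of the form (3) within $\nu$ of the given one, every $T$ of the form (3), and every $E$ such that*

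$$\omega(E)<\nu,\qquad r_j(E)\ne0,\qquad \angle(r_j(E),g_j)<\nu\quad(1\le j\le p), \tag{10}$$

*all steps from $\mathcal X(E)$ are regular, and $\mathcal X^{(i)}=\mathcal X(E^{(i)})$ with $\|E^{(i)}\|\le Cq^i\|E\|$.*

*Proof.* Suppose inductively that, for $i\le k$, the hypotheses of Lemma 1 hold at $E^{(i)}$ and $\|r_j(E^{(i)})\|\le q^i\|r_j(E)\|$. By (6), $\|E^{(i)}\|\le Cq^i\|E\|$ for a fixed $C\ge1$. Thus $\omega(E^{(i)})\le C^2q^i\nu$. By Lemma 1, the first $k+1$ steps are reduced steps with relative errors whose sum is $O(\nu)$, uniformly in $k$.

Lemma 2 now shows that $r_j(E^{(k+1)})$ makes an angle $O(\nu)$ with $J^{k+1}g_j$. It also shows that its norm is $\gamma_j+O(\nu)$ times that of $r_j(E^{(k)})$. For small $\nu$ this factor lies in $(0,q)$, and (6) gives $\omega(E^{(k+1)})\le C^2q^{k+1}\nu$. If $\nu$ is small enough, independently of $k$, the induction hypothesis is recovered. ■

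REMARK 2. The conditions (10) are open. By (6), they hold for $E=\tau E_0$ with small $\tau>0$, where

$$E_0=(M_1^{-1}g_1,\dots,M_p^{-1}g_p). \tag{11}$$

Moreover, the $\mu_j$ are simple eigenvalues of (1). Their eigenvectors, and the $B$-orthogonal complement of these, depend continuously on the pencil. Any nearby triple $(A,B,T)$ can therefore be brought to the form (3) by a change of coordinates close to the identity, the last block of $T$ being normalized by its square root. Hence convergence to the eigenvectors belonging to the perturbed $\mu_j$ holds on a full neighborhood of $(A,B,T,\mathcal X(\tau E_0))$. The perturbations need not respect the symmetry $J$.

## IV. MISSING THE SMALLEST EIGENVALUES

THEOREM 2. *Let $p\ge2$, $m\ge1$, $n\ge4p+2m-2$, and $\delta,q\in(0,1)$. There are a nonempty open set of symmetric pairs $(A,B)$ of order $n$, all with $\|B-I\|<\delta$, and a nonempty open set of $p$-dimensional subspaces with the following property. For each of these pairs and starting subspaces, SIRQIT-G2 misses $\lambda_1,\dots,\lambda_m$. The distance from $\mathcal X^{(i)}$ to its limit is $O(q^i)$, and*

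$$\lim_{i\to\infty}\theta_1^{(i)}\ge\lambda_m+\tfrac12,$$

*while $\|A\|$ is bounded in terms of $m$ alone.*

For $m\ge p$, none of the wanted eigenvalues is found. Since the sets are open, they contain pencils with simple eigenvalues and starts that are not deficient in any eigenvector.

Two lemmas are needed. The matrix (5) describes a gradient step followed by a minimization over $\mathcal G$, which includes the directions supplied by the other columns. The gradient step amplifies every negative eigendirection of $M_j$. Lemma 3 shows that minimization along one extra direction can cancel any number of these instabilities. This is a form of deadbeat pole assignment (cf. [13]), here under the constraint that the matrix be symmetric.

LEMMA 3. *Let $\zeta_1,\dots,\zeta_k$ be distinct real numbers with $|\zeta_i|>1$, and define $\rho_i$ by*

$$\frac{\zeta^{k+1}}{\prod_i(\zeta-\zeta_i)}=\zeta+\sum_i\zeta_i+\sum_i\frac{\rho_i}{\zeta-\zeta_i}. \tag{12}$$

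*Put*

$$s_i=-\operatorname{sign}(\rho_i\zeta_i),\qquad w_i=\Big(\frac{-\rho_i}{1+s_i\zeta_i}\Big)^{1/2},\qquad h=\sum_i(\zeta_i+s_iw_i^2).$$

*On a space with orthonormal basis $a,b,f_1,\dots,f_k$, define $Ja=b$, $Jb=a$, $Jf_i=s_if_i$, and*

$$Na=a+hb+\sum_iw_if_i,\qquad Nb=b+ha+\sum_is_iw_if_i,$$

$$Nf_i=w_i(a+s_ib)+(1-s_i\zeta_i)f_i .$$

*Then $N$ is real symmetric and commutes with $J$, and $K=J(I-Naa^T)(I-N)$ is nilpotent.*

*Proof.* Each $\rho_i$ is nonzero, and $1+s_i\zeta_i=1-\operatorname{sign}(\rho_i)|\zeta_i|$ has the sign of $-\rho_i$. Thus $w_i$ is real. Symmetry and commutation can be read from the formulas.

The projector $I-Naa^T$ annihilates $Na$ and fixes $b$ and the $f_i$. The range of $K$ is therefore contained in the span of $a$ and the vectors $\tilde f_i=f_i+w_ia$. We have

$$(I-N)\tilde f_i=-s_iw_ib+s_i\zeta_if_i-w_iNa,\qquad (I-N)a=-hb-\sum_iw_if_i .$$

Hence

$$K\tilde f_i=\zeta_i\tilde f_i-w_i(\zeta_i+s_i)a,\qquad Ka=-\Big(\sum_i\zeta_i\Big)a-\sum_is_iw_i\tilde f_i .$$

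The characteristic polynomial of $K$ on this span is

$$\prod_i(\zeta-\zeta_i)\left[\zeta+\sum_i\zeta_i-\sum_i\frac{w_i^2(1+s_i\zeta_i)}{\zeta-\zeta_i}\right],$$

which equals $\zeta^{k+1}$ by (12). ■

REMARK 3. We use the following cases. For $k=1$ and $\zeta_1=\mp2$, we have $w_1=2$ and $h=\pm2$. For $k=2m$ and $\zeta_i=i+1$, the residues alternate in sign. For the $m$ negative residues, $f_i^TNf_i=1-\zeta_i\le-1$. Since $N$ has no entries connecting different $f_i$, its Rayleigh quotient is at most $-1$ on the span of these $m$ vectors.

The next lemma allows each column to have its own zigzag while $B$ stays close to $I$. It uses the familiar fact that a Jordan block is self-adjoint in the indefinite inner product defined by the reversal matrix (cf. [14]).

LEMMA 4. *Let $H$ be a diagonal $p\times p$ matrix whose first diagonal entry is zero and whose other diagonal entries are nonzero and alternate in sign. Let $W$ have $p$ columns, the first of them zero. There are a symmetric matrix $F$, a matrix $V$, and a continuous family $S(\varepsilon)$ of $p\times p$ matrices such that $FS(\varepsilon)$ is symmetric,*

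$$FS(0)=H,\qquad VS(0)=W,$$

*and the eigenvalues of $S(\varepsilon)$ are $2\varepsilon\cos\big(j\pi/(p+1)\big)$, $1\le j\le p$.*

*Proof.* Let $\hat S(\varepsilon)$ be tridiagonal, with diagonal $0$, superdiagonal $1$, and subdiagonal $\varepsilon^2$. It has the stated eigenvalues. Let $\hat F$ be plus or minus the reversal matrix. Since $\hat S(\varepsilon)$ is Toeplitz, $\hat F\hat S(\varepsilon)$ is symmetric.

The matrix $\hat F\hat S(0)$ is the direct sum of a zero and plus or minus the reversal matrix of order $p-1$. For a suitable choice of sign it has the inertia of $H$. By Sylvester's law, $P^T\hat F\hat S(0)P=H$ for some nonsingular $P=\operatorname{diag}(1,P')$. Put

$$F=P^T\hat FP,\qquad S(\varepsilon)=P^{-1}\hat S(\varepsilon)P .$$

The kernel of $S(0)$ is spanned by $e_1$, and $We_1=0$. Hence $VS(0)=W$ is solvable. ■

*Proof of Theorem 2.* We first build a matrix $M$ of order $n-p$, to which all the $M_j$ will be close.

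Let $N_2$ be the matrix of Remark 3 with $k=2m$, and let $h_2$ be its value of $h$. Choose $\gamma\in(0,q)$ with $h_2+\gamma\ne0$. Take $N_3,\dots,N_p$ from the cases with $k=1$, so that the numbers $h_2+\gamma,\dots,h_p+\gamma$ alternate in sign. Let

$$N_1=\begin{pmatrix}1&-\gamma\\-\gamma&1\end{pmatrix}$$

on a plane with basis $a_1$, $b_1=Ja_1$. Define

$$M=N_1\oplus\dots\oplus N_p\oplus I,$$

where the last summand has order $n-(4p+2m-2)$ and $J$ is the identity on it. Let $a_i,b_i$ be the first two basis vectors belonging to $N_i$, and put $\mathcal G=\operatorname{span}(a_1,\dots,a_p)$.

Consider

$$L=\gamma^{-1}J\,Q(M,\mathcal G)(I-M).$$

It respects the direct sum. On the first summand, $La_1=a_1$ and $Lb_1=\gamma a_1$. It is nilpotent on the next $p-1$ summands by Lemma 3, and zero on the last. Thus $L$ has the simple eigenvalue $1$, and all its other eigenvalues are zero.

Order the basis with the $a_i$ first, the $b_i$ second, and the remaining vectors last. Let $J_0$ be the diagonal matrix by which $J$ acts on the last group. For symmetric $U$, the matrix

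$$\Gamma(U,Y)=\begin{pmatrix}0&U&Y^T\\U&0&Y^TJ_0\\Y&J_0Y&0\end{pmatrix}$$

is symmetric and commutes with $J$. In this notation,

$$M=M_0+\Gamma(H,W),\qquad M_0=\begin{pmatrix}I&-\gamma I&0\\-\gamma I&I&0\\0&0&D_0\end{pmatrix},$$

where $D_0$ is diagonal, $H=\operatorname{diag}(0,h_2+\gamma,\dots,h_p+\gamma)$, and $We_1=0$.

Apply Lemma 4, and fix $\eta>0$ with $\eta\|\Gamma(F,V)\|<\delta$. For $\varepsilon>0$, let $\sigma_1<\dots<\sigma_p$ be the eigenvalues of $S(\varepsilon)$, with unit eigenvectors $z_j$. Define the pencil (3) by

$$A_2=M_0+\Gamma\big(FS(\varepsilon),VS(\varepsilon)\big),\qquad B_2=I+\eta\,\Gamma(F,V),\qquad \mu_j=\sigma_j/\eta. \tag{13}$$

Then $\|B-I\|<\delta$, and

$$M_j=M_0-\mu_jI+\Gamma\big(F(S(\varepsilon)-\sigma_jI),\,V(S(\varepsilon)-\sigma_jI)\big).$$

The vectors $g_j=(z_j^T,0,0)^T$ form a basis of $\mathcal G$. The last term of $M_j$ annihilates $g_j$, so

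$$M_jg_j=(1-\mu_j)g_j-\gamma Jg_j .$$

The projection of $M_j$ onto $\mathcal G$ is $(1-\mu_j)I$. For small $\varepsilon$ we therefore have a zigzag, with

$$\alpha_j=1-\mu_j,\qquad \gamma_j=\frac{\gamma}{1-\mu_j}<q .$$

As $\varepsilon\to0$, we have $\mu_j\to0$, $M_j\to M$, and $L_j\to L$. By continuity of eigenvalues, the zigzag is stable for small $\varepsilon>0$. Fix such an $\varepsilon$ for which also $|\mu_j|<\min(\gamma,\frac14)$ and $\|A_2-M\|<1$. Then $\|A\|$ is bounded in terms of $m$.

On the $m$-dimensional subspace of Remark 3, the quadratic forms of $A_2$ and $B_2$ are those of $N_2$ and $I$. The minimax principle gives $\lambda_m\le-1$, so $\mu_1>\lambda_m+\frac34$. Theorem 1 and Remark 2, with $T=I$, complete the proof. ■

## V. RANDOM STARTS AND THE PRECONDITIONED VERSION

Theorem 2 gives a positive probability of failure from a Gaussian start, but this probability may be small. If the order and the condition number of $B$ are allowed to grow, it can be brought close to one.

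THEOREM 3. *Let $p\ge2$, $m\ge1$, and $\delta\in(0,1)$. There is a symmetric pencil with $B$ positive definite for which SIRQIT-G2, started from $p$ independent standard Gaussian vectors, misses $\lambda_1,\dots,\lambda_m$ with probability greater than $1-\delta$.*

*Proof.* By Remark 1 with $P=T^{1/2}$, it suffices to construct an example with a preconditioner $T$ and starting vectors whose covariance is $T$. We arrange for the first step to land in the set (10).

Take the pencil $(A,B)$ defined by (13), of order $n_0$. Choose $\tau>\max(1,\lambda_{n_0})$, so that $C=\tau B-A=\operatorname{diag}(C_1,C_2)$ is positive definite. With $E_0$ from (11) and $t>\|E_0\|^2$, put

$$T_t=\begin{pmatrix}tI&E_0^T\\E_0&I\end{pmatrix}.$$

For $k\ge p$, consider the enlarged problem

$$\hat A=A\oplus I_k,\qquad \hat B=B\oplus\tau^{-1}I_k,\qquad \hat T=T_t\oplus I_k .$$

The start is $X=\binom xz$, where $x$ has independent $N(0,T_t)$ columns and $z$ is an independent standard Gaussian $k\times p$ matrix.

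The space $\mathbb R^{n_0}\oplus\operatorname{span}(z)$ is invariant under all three matrices and contains every iterate. By the polar decomposition of $z$, the iteration is thus isometric to the iteration for the problem with $k=p$, started from

$$\binom{x}{\hat z},\qquad \hat z=(z^Tz)^{1/2}.$$

We work in this problem of fixed order from now on. Only $\hat z$ depends on $k$, and $\hat z/\sqrt k\to I$ in probability as $k\to\infty$.

Extend $J$ by the identity and the $g_j$ by zeros. On the new coordinates, $L_j$ is the scalar

$$\frac{1-\mu_j}{\gamma}\left(1-\frac{1-\mu_j/\tau}{1-\mu_j}\right)=-\frac{\mu_j}{\gamma}\Big(1-\frac1\tau\Big),$$

which has modulus less than one. The extended zigzag is therefore stable. Let $\Omega_t$ be the open set of subspaces defined for it by (10). The number $\nu$ in (10) does not depend on $t$.

Partition $x=\binom{x_1}{x_2}$ as in (3). Both $x_1/\sqrt t$ and $x_2$ are standard Gaussian matrices, so

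$$\Xi=C_2x_2(C_1x_1)^{-1}\to0$$

in probability as $t\to\infty$. Direct multiplication shows that $\operatorname{span}(T_tCx)=\mathcal X(E)$, where

$$tE=(E_0+\Xi)\,(I+t^{-1}E_0^T\Xi)^{-1}.$$

Thus $tE\to E_0$ in probability. It follows that $\omega(E)\to0$ and, by (6), that $t\,r_j(E)\to g_j$. Fix $t$ so large that

$$\mathcal Y=\operatorname{span}\binom{T_tCx}{0}$$

belongs to $\Omega_t$ with probability greater than $1-\delta/2$.

It remains to show that $\mathcal X^{(1)}\to\mathcal Y$ in probability as $k\to\infty$. Replace $\hat A$ by $\hat A-\tau\hat B=(-C)\oplus0$, as Remark 1 permits. In (2) we then have

$$\Theta=-(x^TBx+\tau^{-1}\hat z^2)^{-1}x^TCx\to0 .$$

The search space is spanned by the columns of $X/\sqrt k$, which tends to $\binom0I$, and those of

$$\hat T(\hat AX-\hat BX\Theta)+\tau^{-1}X\Theta=\binom{-T_tCx-(T_tB-\tau^{-1}I)x\Theta}{0}.$$

Hence it tends to $\mathcal Y\oplus\operatorname{span}\binom0I$. On this limit the projected pencil is block diagonal, with negative eigenvalues on $\mathcal Y$ and zero eigenvalues on the other summand. So the first step is regular with probability tending to one, and $\mathcal X^{(1)}\to\mathcal Y$.

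Since $\Omega_t$ is open, $\mathcal X^{(1)}\in\Omega_t$ with probability greater than $1-\delta$ for large $k$. The enlarged pencil has the same $m$ smallest eigenvalues as $(A,B)$, and Theorem 1 finishes the proof. ■

For positive definite $A$, the usual measure of a preconditioner is $\|I-TA\|_A$, which equals the spectral radius of $I-TA$. No positive bound on this quantity excludes the failure.

COROLLARY 1. *Let $p\ge2$, $m\ge1$, $n\ge4p+2m-2$, and $\delta\in(0,1)$. Each of the following holds for some positive definite $A,B,T$ of order $n$ with $\|I-TA\|_A<\delta$.*

(i) *$B=I$, and the preconditioned method misses $\lambda_1,\dots,\lambda_m$ from a nonempty open set of starts.*

(ii) *From $p$ independent standard Gaussian vectors, the preconditioned method misses $\lambda_1,\dots,\lambda_m$ with probability greater than $1-\delta$.*

*Proof.* Take a pencil from Theorem 2, with $T=I$, and replace it by $(A',B')=(B,\tau B-A)$ with $\tau>\lambda_n$. By Remark 1 the iterates are unchanged. The spectral radius of $I-TA'$ is less than $\delta$, and changes of coordinates preserve it.

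The choice $P=(B')^{-1/2}$ gives (i). For (ii), let $X_0$ be an orthonormal basis of a subspace in the open set of starts, and take $P=X_0X_0^T+\varepsilon I$. A Gaussian start $X$ in the new coordinates corresponds to $PX$ in the old ones. As $\varepsilon\to0$, $\operatorname{span}(PX)\to\operatorname{span}(X_0)$ almost surely, so (ii) holds for small $\varepsilon>0$. ■

## VI. AN EXAMPLE

The following instance has $p=2$ and $n=7$, and it can be checked by hand.

EXAMPLE. Let $0<\delta\le\frac1{10}$ and $\beta=\frac12-\frac{\delta^2}{10}$. In (3), take $T=I$, $D=\operatorname{diag}(-\frac1{10},\frac1{10})$, and

$$A_2=\begin{pmatrix}1&-\beta&0&0&0\\-\beta&1&0&0&0\\0&0&1&2&2\\0&0&2&1&2\\0&0&2&2&3\end{pmatrix},\qquad B_2=I+\delta\begin{pmatrix}0&0&0&5&4\\0&0&5&0&4\\0&5&0&0&0\\5&0&0&0&0\\4&4&0&0&0\end{pmatrix}.$$

The matrix $B_2$ is positive definite by diagonal dominance. Call the five basis vectors $a_1,b_1,a_2,b_2,f$, and let $J$ exchange $a_i$ with $b_i$ and fix $f$. The vector $a_2-b_2$ has Rayleigh quotient $-1$, so $\lambda_1\le-1$. As $\delta\to0$, the eigenvalues of (1) tend to

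$$-1,\quad -\tfrac1{10},\quad \tfrac1{10},\quad 3-2\sqrt2,\quad \tfrac12,\quad \tfrac32,\quad 3+2\sqrt2 .$$

For $\mu=\pm\frac1{10}$, put $M=A_2-\mu B_2$ and

$$\alpha=1-\mu,\qquad \sigma=2\delta\mu,\qquad \kappa=(1+\sigma^2)^{1/2},\qquad h=2+\tfrac52\sigma^2 .$$

The orthonormal vectors $g=(a_1+\sigma a_2)/\kappa$ and $a=(a_2-\sigma a_1)/\kappa$ satisfy

$$Mg=\alpha g-\tfrac12Jg,\qquad Ma=\alpha a+hJa+2\kappa f,\qquad Mf=2\kappa(a+Ja)+(\alpha+2)f .$$

The two vectors $g$, one for each value of $\mu$, thus form a zigzag with $\mathcal G=\operatorname{span}(a_1,a_2)$, $\gamma_1=\frac5{11}$, and $\gamma_2=\frac59$.

The matrix (5) has the eigenvalues $1,0,0$, together with those of its restriction to $\operatorname{span}(a,f)$. This restriction is

$$\begin{pmatrix}-2h&4\kappa(h/\alpha-1)\\-4\kappa&8\kappa^2/\alpha-4\end{pmatrix}.$$

Its determinant is $4\sigma^2$, and its trace is $8(\mu+\sigma^2)/\alpha-5\sigma^2$. Since $|\sigma|\le\frac1{50}$, the determinant lies in $(0,0.0016]$ and the trace has modulus less than $0.9$. Both eigenvalues are therefore inside the unit circle, and the zigzag is stable.

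By (6) and Theorem 1, for small $\tau>0$ the span of the vectors

$$\binom{e_j}{\tau\,(\alpha_jg_j+\frac12Jg_j)},\qquad j=1,2,$$

has a neighborhood from which the Ritz values of SIRQIT-G2 converge to $\pm\frac1{10}$, although $\lambda_1\le-1$.

The missed eigenvector is well represented in the search space. For small $\delta$ it is close to the direction $a_2-b_2$, while the gradients alternately span planes close to $\operatorname{span}(a_1,a_2)$ and $\operatorname{span}(b_1,b_2)$. It therefore makes an angle of about $45^\circ$ with every search space. The angle between the two gradients is about $2\delta/5$. Nearly dependent gradients, which are reported in [1] as common in practice, are what allow a small departure of $B$ from $I$ to change the search space by a large amount.

We end with the limits of these results. They concern the full Ritz projection with $p\ge2$, and make no assertion about SIRQIT-G, the conjugate-gradient versions, or the case $B=T=I$. The probabilities near one in Theorem 3 and Corollary 1(ii) are obtained with ill-conditioned $B$. We do not know how large the probability of failure from a Gaussian start can be when $B$ is close to $I$.
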